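# How Much of Their Demand Must Bidders Report? An Exact Bound for Ex Post Perfect Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider deterministic auctions that quote linear prices for $n\ge2$ goods, with $Q$ units each, to two or more bidders with monotone, integer-valued strong substitutes valuations. In every round a sincere bidder lists any $k$ of her demanded bundles, or all of them if there are fewer. If the auctioneer may withhold goods, an efficient auction in which sincere bidding is an ex post perfect equilibrium exists if and only if
$$k>\#\{x\in\{0,\dots,Q\}^{n-2}: x_1+\dots+x_{n-2}\ge n-1\}.$$
Singleton reports therefore suffice precisely when $n=2$ or $Q=1$, and for $Q\ge2$ the lists must be exponentially long. For $Q\ge6$, any other way of summarizing the demand set needs $\Omega(2^n/\sqrt n)$ bits per report. If the market must clear, singleton reports already fail for one buyer, one seller and two goods: with unrestricted integer values, no ex post perfect auction keeps the efficiency loss bounded. In particular, the singleton auction proposed by Drexl and Kleiner (2015) cannot be made ex post perfect.

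JEL Classification: C61; D44; D47; D82

Keywords: Dynamic Auction, Ex Post Perfect Equilibrium, Singleton Demand Reports, Strong Substitutes, Trading Networks, Discrete Convex Analysis

## 1 Introduction

Beginning with Demange, Gale and Sotomayor (1986), exact dynamic auctions for heterogeneous indivisible goods have typically asked bidders for all of their optimal bundles at the current prices. Ausubel (2006) showed that such an auction can have strong incentive properties. Sincere bidding is an *ex post perfect* equilibrium: it is an equilibrium for all valuations and after every history, including histories in which bidders have made mistakes. Milgrom and Strulovici (2009) pointed out that auctions in practice ask for only one bundle.

Drexl and Kleiner (2015) extend Ausubel's auction to economies with multiple units and with sellers. They prove that it is ex post perfect when bidders report complete demand sets (their Theorem 4). They also prove that equilibrium prices can be found when each bidder reports one arbitrarily selected bundle (their Theorem 3), and they state that an analogous construction turns this process into an incentive compatible auction. In this paper, we determine how far the reports in their Theorem 4 can be shortened.

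Suppose that there are $Q$ units of each of $n\ge2$ goods and that valuations are monotone, integer-valued and $M^\natural$-concave. We allow every deterministic auction with linear prices. Prices may jump, the number of rounds is unlimited, and the allocation and payments may depend on the whole history. Each bidder lists $k$ demanded bundles of her own choosing. We show that efficiency and ex post perfection require $k\ge k^*$, where
$$k^*=1+\#\{x\in\{0,\dots,Q\}^{n-2}: x_1+\dots+x_{n-2}\ge n-1\}\tag{1}$$
(Theorem 1). If the auctioneer may withhold goods after deviations, then $k^*$ bundles also suffice (Theorem 3).

For three goods, $k^*=Q$. For twelve goods with two units each, $k^*=25{,}049$. Whenever $n\ge3$ and $Q\ge2$, we have $k^*>(Q+1)^{n-2}/3$, while there are only $(Q+1)^n$ bundles. For fixed $Q\ge2$, complete demand reports are thus within a constant factor of the shortest possible lists.

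Neither a tie-breaking convention nor a compact bidding language removes the exponential growth. If $Q\ge6$ and the report is any function of the demand set, it needs $\Omega(2^n/\sqrt n)$ bits (Theorem 2). Moreover, if the market must clear, singleton reports fail even with unit supplies. In a trading network with two agents, two trades and unrestricted integer values, no ex post perfect singleton auction has a bounded efficiency loss (Theorem 4).

These results do not affect the convergence of Drexl and Kleiner's singleton process, nor equilibria that are only required to hold from the first round. Indeed, singleton demand queries suffice to compute equilibrium prices quickly (Paes Leme and Wong 2020). The obstacle is that short reports do not allow an ex post perfect auction to stop.

We know of no earlier lower bound on the size of reports in ex post perfect auctions. Gul and Stacchetti (2000) show that an ascending price path cannot always reveal Vickrey payments, whereas we restrict neither the path nor the payments. Dobzinski, Ron and Vondrák (2022) prove that efficient dominant-strategy mechanisms for gross substitutes need exponential communication. Their bound concerns a different solution concept and counts total communication, so it does not limit the size of a report when rounds are unlimited. Okamoto (2018) found and repaired a failure of ex post perfection in the auction of Ausubel (2004). Mackenzie and Zhou (2022) obtain positive results for mechanisms in which agents choose from explicit menus.

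### Illustration: Why the Auction Cannot Stop

There is one unit of $A$, one unit of $B$, and two units of $C$. A rival bidder values one unit of $C$ and one of $A$ and $B$ very highly. Efficiency then requires that bidder 1 receive whichever of the bundles $AC$ and $BC$ she prefers.

Let bidder 1 have the valuation $v$ that assigns 10 to every unit, and let her ask for both units of $C$ when she is indifferent. Her report always contains two units of $C$ or none. In these two cases, the same report is sincere for the substitutes valuations
$$v(x)+2\min\{x_A+x_C,2\}\qquad\text{and}\qquad v(x)-2\max\{x_B+x_C-1,0\},$$
respectively. Both strictly prefer $AC$ to $BC$. By symmetry, the report is also sincere for a valuation that strictly prefers $BC$.

Earlier reports may have ruled out these valuations. However, a bidder who made those earlier reports by mistake must still find it optimal to be sincere now. Hence both bundles must remain attainable after the current report. The same reasoning applies in the next round, and so the auction never ends.

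Section 2 sets up the model. Section 3 proves the lower bounds, and Section 4 constructs an auction that attains (1). Section 5 treats trading networks, and Section 6 concludes. The Appendix collects the results from Discrete Convex Analysis that we use.

## 2 Economy

There is a set $N$ of at least two bidders and a set of goods $G=\{1,\dots,n\}$ with $n\ge2$. The endowment is $\bar x=(Q,\dots,Q)$ and the set of bundles is $X=\{0,\dots,Q\}^G$. An *allocation* consists of bundles $x^i\in X$ with $\sum_i x^i\le\bar x$.

It is convenient to add a coordinate. Let $E=G\cup\{0\}$ and put $x_0=-\sum_{g\in G}x_g$ for $x\in\mathbb Z^G$. For $T\subseteq E$ we write $x(T)=\sum_{e\in T}x_e$, so that $x(E)=0$. We denote the characteristic vector of $S\subseteq G$ by $\mathbf 1_S$, and we set $\mathbf 1_g=\mathbf 1_{\{g\}}$ and $\mathbf 1_0=0$. A *box* is a nonempty subset of $X$ given by lower and upper bounds on the coordinates in $E$.

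**Definition 1.** *A function $f:\mathbb Z^G\to\mathbb R\cup\{-\infty\}$ is $M^\natural$-concave if, for all $x,y\in\operatorname{dom}f$ and $a\in E$ with $x_a>y_a$, there is $b\in E$ with $x_b<y_b$ and*
$$f(x)+f(y)\le f(x-\mathbf 1_a+\mathbf 1_b)+f(y+\mathbf 1_a-\mathbf 1_b).\tag{2}$$

Until Section 5, valuations belong to the class $\mathcal V$ of nondecreasing $M^\natural$-concave functions $v:X\to\mathbb Z$ with $v(0)=0$. These are the integer-valued strong substitutes valuations. Utilities are quasi-linear. For $p\in\mathbb R^G$, let $U_v(p)$ be the maximum of $v(x)-\langle p,x\rangle$ and let $D_v(p)$ be the set of maximizers.

The differences $v(x+\mathbf 1_g)-v(x)$ are the *marginal values* of $v$. If they all lie in $[\alpha,\beta]$ and $x\in D_v(p)$, then
$$x_g<Q\ \Rightarrow\ p_g\ge\alpha,\qquad\qquad x_g>0\ \Rightarrow\ p_g\le\beta.\tag{3}$$

A *reporting format* consists of a set $\mathcal L$ of messages and, for every demand set $D$, a nonempty set of messages that are *sincere for $D$*. In the *$k$-bundle format*, the messages are the nonempty sets of at most $k$ bundles, and the sincere ones are the subsets of $D$ with $\min\{k,|D|\}$ elements. Singleton reports correspond to $k=1$.

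An *auction* is a deterministic rule that, after each history of messages, either announces a price $p\in\mathbb R^G$ or stops with an allocation and payments. After each announcement, all bidders simultaneously send a public message. As in Drexl and Kleiner (2015), a play that never stops yields the payoff $-\infty$. A *sincere strategy* for $v$ selects for each $p$ a message that is sincere for $D_v(p)$, and sends it whenever $p$ is announced. Our equilibrium notion is that of Ausubel (2006).

**Definition 2.** *An auction is* ex post perfect *if, for all valuations, every profile of sincere strategies is a Nash equilibrium after every history. It is* efficient *if every such profile, played from the start, stops with an allocation that maximizes the sum of the valuations.*

## 3 Lower Bounds

We first make the argument of the illustration precise. Let $n\ge3$ and $J=\{3,\dots,n\}$. Fix $c\in\{0,\dots,Q\}^J$ and consider the bundles
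$$z^1=(1,0,c),\qquad z^2=(0,1,c).$$

**Definition 3.** *For $s\in\{1,2\}$, a valuation $v\in\mathcal V$ is a* decoy for $z^s$ *if its marginal values lie in $[2,21]$ and $v(z^s)\ge v(z^{3-s})+2$. A message is* ambiguous at $p$ *if it is sincere at $p$ for some decoy for $z^1$ and for some decoy for $z^2$.*

Give bidder 2 the valuation
$$v_2(x)=23\Big[\min\{x_1+x_2,\,2Q-1\}+\sum_{g\in J}\min\{x_g,\,Q-c_g\}\Big],$$
which belongs to $\mathcal V$ by Theorem A.1. Give any further bidders the zero valuation, and fix sincere strategies for all bidders other than 1.

**Proposition 1.** *Consider an efficient, ex post perfect auction with any reporting format. If bidder 1 sends an ambiguous message in every round against these opponents, the auction never stops.*

*Proof.* Suppose that bidder 1 has marginal values in $[1,22]$ and strictly prefers $z^s$ to $z^{3-s}$. In an efficient allocation, bidder 2 obtains at least $2Q-1$ units of goods 1 and 2 together and at least $Q-c_g$ units of each $g\in J$. Otherwise, moving one unit to her would gain 23 and lose at most 22. The bundle of bidder 1 therefore lies below $z^1$ or $z^2$. As her marginal values are positive, she must receive $z^s$.

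Let $\mathcal M(h)$ be the set of pairs of a bundle and a payment that bidder 1 can reach from history $h$, and let $\mathcal M$ be this set at the start. Every valuation of the kind just considered obtains $z^s$ by bidding sincerely, and doing so is optimal. Hence it pays the least amount $t^s$ with $(z^s,t^s)\in\mathcal M$, and this pair is one of its best elements of $\mathcal M$.

For a decoy $v$ for $z^s$, this pair is the unique best element. To see this, take $(x,t)\in\mathcal M$ with $x_g\ne z^s_g$ for some $g\in G$, and let $\varepsilon$ be the sign of $x_g-z^s_g$. The valuation $v(y)+\varepsilon y_g$ has marginal values in $[1,22]$ and still strictly prefers $z^s$ to $z^{3-s}$. It therefore weakly prefers $(z^s,t^s)$ to $(x,t)$, which gives
$$v(z^s)-t^s\ge v(x)-t+|x_g-z^s_g|>v(x)-t.$$

We now show by induction that $\mathcal M(h)$ contains both $(z^1,t^1)$ and $(z^2,t^2)$ at every history $h$ of the play. This holds at the start. If it holds at $h$, then $h$ is not terminal. Let $p$ be the price at $h$, let $\mu$ be bidder 1's message, and let $h'$ be the next history.

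For each $s$, some decoy for $z^s$ has a sincere strategy that sends $\mu$ at $p$. This strategy is optimal after $h$, and $(z^s,t^s)$ is the decoy's unique best element of $\mathcal M(h)\subseteq\mathcal M$. The strategy must therefore lead to $(z^s,t^s)$. Since it passes through $h'$, we have $(z^s,t^s)\in\mathcal M(h')$. □

To find ambiguous messages, we use *base valuations*
$$v(x)=\varphi(x_1)+\varphi(x_2)+w(x_J),\qquad \varphi(t)=10t+3\min\{t,1\},\tag{4}$$
where $w$ is $M^\natural$-concave, $w(0)=0$, and the marginal values of $w$ lie in $\{10,11\}$.

**Lemma 1.** *Let $v$ be a base valuation and $p\in\mathbb R^G$. Let $K\subseteq D_w(p_J)$ be a nonempty $M^\natural$-convex set with $c\notin K$, and put $C=\{x\in D_v(p):x_J\in K\}$. Then for each $s$ there is a decoy for $z^s$ whose demand set at $p$ is either $C$ or $D_v(p)$.*

*In particular, if $c\notin D_w(p_J)$, every message that is sincere for $D_v(p)$ is ambiguous at $p$.*

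*Proof.* By symmetry we may take $s=1$. If $p_2\le10$, use the decoy $v(x)-2\min\{x_2,1\}$. Both it and $v$ demand only bundles with $x_2\ge1$, and on these bundles they differ by a constant. Their demand sets thus coincide.

Now let $p_2>10$, so that $y_2\le1$ for all $y\in C$. Since $c\notin K$, Theorem A.2(i) provides a set $S\subseteq J$ for which one of two cases holds. In each case we define a linear function $\ell$.

- If $y(S)\ge c(S)+1$ for all $y\in C$, put $\ell(t)=-t(S)-t_1$.
- If $y(S)\le c(S)-1$ for all $y\in C$, put $\ell(t)=t(S)+t_2$.

In both cases,
$$\ell(z^1-y)\ge0\quad\text{and}\quad\ell(z^2-y)=\ell(z^1-y)+1\qquad\text{for all }y\in C.\tag{5}$$
For $t\in\mathbb Z^G$ and $x\in X$, define
$$\psi(t)=\sum_{g\in G}\min\{9t_g,14t_g\}-7\max\{\ell(t),0\},\qquad v'(x)=\max_{y\in C}\,\{v(y)+\psi(x-y)\}.$$

The set $C$ is the product of two intervals and $K$, and $v$ is affine on it. The function $\psi$ is laminar concave. Hence $v'$ is $M^\natural$-concave by Theorem A.1. The marginal values of $\psi$ lie in $[2,21]$, and so do those of $v'$. By (5),
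$$\psi(z^1-y)-\psi(z^2-y)\ge 9-14+7=2\qquad\text{for all }y\in C.$$
Therefore $v'-v'(0)$ is a decoy for $z^1$.

It remains to compute its demand set. Take $y\in C$ and $x\in X$. The marginal values of $v$ lie in $[10,13]$. By (3), $x_g>y_g$ implies $p_g>9$, and $x_g<y_g$ implies $p_g<14$. Consequently $\psi(x-y)<\langle p,x-y\rangle$ unless $x=y$. This yields
$$v(y)+\psi(x-y)-\langle p,x\rangle\le U_v(p),$$
with equality exactly when $x=y$. Thus $D_{v'}(p)=C$. The last claim of the lemma is the case $K=D_w(p_J)$. □

### Lists of Bundles

The bound (1) is forced by a bidder who values the goods in $J$ additively.

**Theorem 1.** *If $k<k^*$, no auction with the $k$-bundle format is both efficient and ex post perfect.*

*Proof.* Since $k^*>1$, we have $n\ge3$ and $Q\ge2$. Take $c=\mathbf 1_J$ and the base valuation $v$ with $w(y)=10\,y(J)$.

If $p_J\ne10\cdot\mathbf 1_J$, some coordinate is fixed at $0$ or $Q$ throughout $D_w(p_J)$. Then $c\notin D_w(p_J)$, and every sincere report is ambiguous.

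If $p_J=10\cdot\mathbf 1_J$, then $D_w(p_J)=\{0,\dots,Q\}^J$. Its subset $K=\{y:y(J)\ge n-1\}$ is $M^\natural$-convex, excludes $c$, and has $k^*-1\ge k$ elements. Let the bidder list $k$ elements of the corresponding set $C$. This report is sincere for both $D_v(p)$ and $C$, so it is ambiguous by Lemma 1.

Hence $v$ has a sincere strategy that sends only ambiguous messages. By Proposition 1 the auction does not stop, which contradicts efficiency. □

The same argument shows that the rule for plays that never stop cannot be replaced by a deadline, even with complete reports.

**Corollary 1.** *If $n\ge3$ and $Q\ge2$, every efficient, ex post perfect auction has an infinite play, whatever its reporting format.*

*Proof.* Take $c=\mathbf 1_J$. At each price, at least one of the functions $10\,y(J)$ and $11\,y(J)$ does not demand $c$. Lemma 1 then provides an ambiguous message, and Proposition 1 applies. □

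### Arbitrary Reporting Formats

Theorem 1 lets the bidder choose which bundles to list. We now let the designer prescribe any encoding of the demand set. The proof uses a doubly exponential family of polymatroids, in the spirit of Knuth's (1974) construction of matroids.

**Theorem 2.** *Let $n\ge4$ and $Q\ge6$. If a reporting format admits an efficient, ex post perfect auction, then*
$$\log_2|\mathcal L|\ \ge\ \frac1{25}\binom{n-2}{\lfloor (n-2)/2\rfloor}.$$

*Proof.* Put $r=\lfloor(n-2)/2\rfloor$. For a family $\mathcal F$ of $r$-element subsets of $J$, define $f_{\mathcal F}(\emptyset)=0$ and, for nonempty $T\subseteq J$,
$$f_{\mathcal F}(T)=|T|+4\min\{|T|,r\}+1-2\,[T\in\mathcal F],$$
where the bracket is 1 if $T\in\mathcal F$ and 0 otherwise.

This function is nondecreasing. To check submodularity, consider $f(T+g)+f(T+g')-f(T)-f(T+g+g')$ for distinct $g,g'\notin T$. Without the last term in the definition, this expression is nonnegative, and it is at least 4 when $|T|=r-1$. The last term lowers it only when $|T|=r-1$, and then by at most 4. Hence
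$$P_{\mathcal F}=\{y\in\mathbb Z_+^J: y(T)\le f_{\mathcal F}(T)\text{ for all }T\subseteq J\}$$
is an $M^\natural$-convex subset of $\{0,\dots,6\}^J$.

Let $v_{\mathcal F}$ be the base valuation with
$$w_{\mathcal F}(y)=10\,y(J)+\max\{x(J):x\in P_{\mathcal F},\ x\le y\}.$$
The maximum is the convolution of a linear function on $P_{\mathcal F}$ with the zero valuation. Thus $w_{\mathcal F}$ is $M^\natural$-concave, and its marginal values lie in $\{10,11\}$. Its demand set at $11\cdot\mathbf 1_J$ is $P_{\mathcal F}$.

Fix one sincere message for every demand set. The function $\varphi$ has five demand sets: $\{0\}$, $\{0,1\}$, $\{1\}$, $\{1,\dots,Q\}$ and $\{Q\}$. The behavior of $v_{\mathcal F}$ at all prices with $p_J=11\cdot\mathbf 1_J$ is therefore described by 25 messages. If the claimed inequality fails, there are more families than such descriptions. Two distinct families $\mathcal F$ and $\mathcal F'$ then send the same message at each of these prices. We may assume that there is a set $S\in\mathcal F'\setminus\mathcal F$.

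Take $c=\mathbf 1_J+4\cdot\mathbf 1_S$. Since $c(S)=5r>f_{\mathcal F'}(S)$, we have $c\notin P_{\mathcal F'}$. On the other hand, $c(T)\le f_{\mathcal F}(T)-1$ for every nonempty $T$. This is immediate if $T\notin\mathcal F$, and it follows from $|T\cap S|\le r-1$ if $T\in\mathcal F$. So $c$ and all $c\pm\mathbf 1_g$ with $g\in J$ lie in $P_{\mathcal F}$, where $w_{\mathcal F}(y)=11\,y(J)$. Consequently $w_{\mathcal F}$ demands $c$ only at $11\cdot\mathbf 1_J$.

Every message sent by $v_{\mathcal F}$ is now ambiguous. If $p_J\ne11\cdot\mathbf 1_J$, apply Lemma 1 to $v_{\mathcal F}$. Otherwise, apply it to $v_{\mathcal F'}$, which sends the same message. Proposition 1 contradicts efficiency. □

**Remark 1.** *By Theorem A.2(i), a complete demand set can be encoded in $O(2^n\log(nQ))$ bits. For fixed $Q\ge6$, Theorem 2 is therefore tight up to a factor $O(\sqrt n\log n)$.*

**Remark 2.** *The proofs in this section use only the prices quoted to bidder 1, and only marginal values up to 23. Both theorems thus remain true with personalized prices and bounded valuations. They also apply to auctions that must allocate the whole endowment.*

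## 4 An Auction that Attains the Bound

In this section we use the $k$-bundle format with $k\ge k^*$. The auction learns the valuations, offers each bidder her Vickrey menu, and shrinks this menu until one bundle is left. It removes options only when the current report, taken by itself, proves that the bidder loses nothing.

### Eliciting Valuations

Fix a sequence of prices in which every vector of $\frac12\mathbb Z^G$ occurs infinitely often. An *interview* of bidder $i$ announces these prices in order and ignores the other bidders. A valuation is *consistent* if it demands every bundle that $i$ has listed during this interview, at the price at which she listed it. The interview ends when at most one valuation in $\mathcal V$ is consistent. Its *result* is that valuation, or the zero valuation if there is none.

The next lemma rests on the half-step observation of Drexl and Kleiner (2015).

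**Lemma 2.** *If bidder $i$ is sincere from some round on, the interview ends. If she is sincere throughout, the result is her valuation.*

*Proof.* Let $v$ be her valuation and let the integer $B$ exceed all its marginal values. Eventually she has answered sincerely at every half-integer price in $[0,B]^G$. Let $v'$ be consistent with these answers. It suffices to show that $v'=v$.

At $B\mathbf 1_G$ she reports the empty bundle. Hence both indirect utilities vanish there, and $v'(\mathbf 1_g)\le B$ for all $g$. Applying (2) to $x+\mathbf 1_g$ and $0$ shows that all marginal values of $v'$ are at most $B$. By Theorem A.4, $U_v$ and $U_{v'}$ agree on $\{0,\dots,B\}^G$.

By Theorem A.3, every bundle is demanded at some integer price. Since marginal values lie in $[0,B]$, it remains demanded when each price coordinate is moved to the nearest point of $[0,B]$. Both $v(x)$ and $v'(x)$ therefore equal the minimum of $U_v(p)+\langle p,x\rangle$ over $p\in\{0,\dots,B\}^G$. □

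### Shrinking a Menu

A menu consists of a box $Y$ and an $M^\natural$-concave function $u:X\to\mathbb Z$. Up to a constant, a bidder who ends up with $y\in Y$ obtains $v(y)+u(y)$.

**Definition 4.** *Let $z\in X$ and $a\in E$. A set of bundles $R$ is an* upper certificate for $(z,a)$ *if, for every $T\subseteq E$ with $a\in T$, some $x\in R$ satisfies $x(T)\le z(T)$. A* lower certificate *is defined with $x(T)\ge z(T)$.*

The following lemma plays the role of Shioura's (1998) minimizer cut, but for a sum of two $M^\natural$-concave functions.

**Lemma 3.** *Let $z$ maximize $u+\langle q,\cdot\rangle$ on $Y$. If $D_v(q)$ contains an upper certificate for $(z,a)$, then $v+u$ has a maximizer on $Y$ with $y_a\le z_a$. If it contains a lower certificate, there is a maximizer with $y_a\ge z_a$.*

*Proof.* We prove the first claim. The second follows by replacing each bundle $x$ with $\bar x-x$.

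Taking complements in Definition 4 gives $z(S)\le\max_{x\in D_v(q)}x(S)$ for all $S\subseteq E\setminus\{a\}$. Apply Theorem A.2(iii) with a very negative bound in coordinate $a$. This yields $x\in D_v(q)$ with $x_e\ge z_e$ for all $e\in E\setminus\{a\}$.

For small $\eta>0$, define
$$f_1(y)=v(y)-\langle q,y\rangle-\eta\|y-x\|_1\ \text{ on }X,\qquad f_2(y)=u(y)+\langle q,y\rangle-\eta\|y-z\|_1\ \text{ on }Y.$$
These functions are $M^\natural$-concave, with unique maximizers $x$ and $z$. Let $y$ maximize $f_1+f_2$. As $\eta$ is small, $y$ also maximizes $v+u$ on $Y$. By Theorem A.3 there is $\lambda\in\mathbb R^G$ such that $y$ maximizes both $f_1-\langle\lambda,\cdot\rangle$ and $f_2+\langle\lambda,\cdot\rangle$. Put $\lambda_0=0$.

Suppose that $y_a>z_a$. Among the coordinates $e\in E$ with $y_e>z_e$, choose one with least $\lambda_e$. Apply (2) to $f_2$ at $y$ and $z$. Since $z$ is the unique maximizer, we obtain $b$ with $y_b<z_b$ and $f_2(y-\mathbf 1_e+\mathbf 1_b)>f_2(y)$. Hence $\lambda_b<\lambda_e$.

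We have $b\ne a$, so $x_b\ge z_b>y_b$. Applying (2) to $f_1$ at $x$ and $y$ gives $e'$ with $x_{e'}<y_{e'}$ and $f_1(y+\mathbf 1_b-\mathbf 1_{e'})>f_1(y)$. Hence $\lambda_{e'}<\lambda_b$. But $y_{e'}>z_{e'}$: this was assumed if $e'=a$, and otherwise it follows from $x_{e'}\ge z_{e'}$. This contradicts the choice of $e$. □

Next we show that a suitable price forces a sincere bidder to supply a certificate, whichever bundles she chooses to list. This is where the number $k^*$ enters. Note that for integer $q$ and every $v\in\mathcal V$,
$$\|p-q\|_1<1/Q\quad\Rightarrow\quad D_v(p)=\arg\min_{x\in D_v(q)}\langle p-q,x\rangle,\tag{6}$$
because utility differences at $q$ are integers. By a *face* of a demand set we mean the set of minimizers of a linear function on it.

**Lemma 4.** *Let $q\in\mathbb Z^G$ and $z\in D_v(q)$, and let $a,b\in E$ be distinct. There is a price $p$ with $\|p-q\|_1<1/Q$ at which every sincere report of $v$ is an upper certificate for $(z,a)$ or a lower certificate for $(z,b)$.*

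*Proof.* Write $D=D_v(q)$. Let $t\ge0$ be the largest integer with $z^*=z+t(\mathbf 1_b-\mathbf 1_a)\in D$. Apply Theorem A.2(i) to $z^*+\mathbf 1_b-\mathbf 1_a\notin D$. This gives $W\subseteq E$ with $a\in W$ and $b\notin W$ such that $z^*$ minimizes $x(W)$ on $D$.

Since $|E|\ge3$, one of $W$ and $E\setminus W$ has at least two elements. We assume $|W|\ge2$ and obtain upper certificates for $(z,a)$. In the other case, replacing $x$ with $\bar x-x$ and exchanging $a$ with $b$ and $W$ with $E\setminus W$ gives lower certificates for $(z,b)$.

Let $F_0$ be the smallest face of $D$ that contains $z^*$, and let $F$ be the set of minimizers of $x_a$ on $F_0$. Then $F$ is a face of $D$, so by (6) it equals $D_v(p)$ for some admissible $p$. Fix $T\ni a$, and note that $z^*(T)\le z(T)$. A sincere report is either all of $F$ or contains $k\ge k^*$ elements of $F$. It therefore suffices to prove two claims:

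(i) some $x\in F$ satisfies $x(T)\le z^*(T)$;

(ii) at most $k^*-1$ elements of $F$ satisfy $x(T)>z^*(T)$.

By Theorem A.2(ii), some element of $F_0$ minimizes $x_a$ and $x(T)$ simultaneously. This proves (i).

For (ii), mark one element of $W\setminus\{a\}$ and one of $E\setminus W$, marking $0$ if it lies in one of these sets. Let $\Phi$ consist of the $n-2$ unmarked elements of $E\setminus\{a\}$, so that $\Phi\subseteq G$. The sums $x_a$, $x(W)$ and $x(E\setminus W)$ are constant on $F$. Hence an element of $F$ is determined by its coordinates in $\Phi$.

For $x\in F$ put $\delta=x-z^*$. Then $\delta_a\le0$ and $\delta(W)=\delta(E\setminus W)=0$, so
$$\delta(T\cap W)=-\delta(W\setminus T)\le\delta\big((T\cap W)\setminus\{a\}\big),\qquad \delta(T\setminus W)=-\delta\big(E\setminus(T\cup W)\big).$$
One of the sets $W\setminus T$ and $(T\cap W)\setminus\{a\}$ lies in $\Phi$. So does one of $T\setminus W$ and $E\setminus(T\cup W)$. Thus there are a set $S\subseteq\Phi$ and signs $\varepsilon_g$, independent of $x$, with
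$$\delta(T)\le\sum_{g\in S}\varepsilon_g\delta_g.$$

If $z^*_g\in\{0,Q\}$, then $\delta_g=0$ by the minimality of $F_0$. We delete such $g$ from $S$, so that $1\le z_g^*\le Q-1$ on $S$. For $g\in\Phi$, put $\xi_g=Q-x_g$ if $g\in S$ and $\varepsilon_g=-1$, and $\xi_g=x_g$ otherwise. Then $\varepsilon_g\delta_g\le\xi_g-1$ on $S$, and $\delta(T)>0$ implies $\xi(S)>|S|$. The map $x\mapsto\xi$ is injective on $F$. By Lemma A.1, at most $k^*-1$ vectors in $\{0,\dots,Q\}^\Phi$ satisfy $\xi(S)>|S|$. □

The resulting procedure is summarized in Algorithm 1. All choices in it follow fixed rules, and the other bidders' messages are ignored.

**Algorithm 1** Choice of bidder $i$, given $u$ and a target bundle $\hat x$

1. Set $Y:=X$.
2. **while** $|Y|>1$ **do**
3. &emsp;Interview $i$, with result $\hat v$.
4. &emsp;Choose a maximizer $z$ of $\hat v+u$ on $Y$, taking $z=\hat x$ if possible.
5. &emsp;Choose $q\in\mathbb Z^G$ such that $z\in D_{\hat v}(q)$ and $z$ maximizes $u+\langle q,\cdot\rangle$ on $Y$ (Theorem A.3).
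6. &emsp;Choose $y'\in Y\setminus\{z\}$ and $a,b\in E$ with $y'_a>z_a$ and $y'_b<z_b$.
7. &emsp;Announce the price $p$ that Lemma 4 provides for $\hat v,q,z,a,b$.
8. &emsp;**if** $i$ reports an upper certificate for $(z,a)$, set $Y:=\{y\in Y:y_a\le z_a\}$;
9. &emsp;**else if** she reports a lower certificate for $(z,b)$, set $Y:=\{y\in Y:y_b\ge z_b\}$.
10. **end while**
11. Return the element of $Y$.

**Proposition 2.** *Suppose that bidder $i$, with valuation $v$, is sincere from some point of Algorithm 1 on. Then it returns a maximizer of $v+u$ on the box $Y$ in force at that point. If she is sincere throughout and $\hat x$ maximizes $v+u$ on $X$, it returns $\hat x$.*

*Proof.* By (6), a sincere report in step 7 is contained in $D_v(q)$, whether or not $\hat v=v$. By Lemma 3, steps 8 and 9 then preserve the maximum of $v+u$ on $Y$.

By Lemma 2, the current interview ends and all later interviews have result $v$. In each later iteration, Lemma 4 ensures that a certificate is reported, so $y'$ is removed and $z$ is kept. The algorithm therefore ends. Under the hypotheses of the last claim, $z=\hat x$ in every iteration. □

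### Incentive Compatibility

After a deviation, the bundles chosen by different bidders may be incompatible. The auction must restore feasibility without giving anyone a reason to misreport. A second round of interviews achieves this.

**Algorithm 2** The auction

1. Interview the bidders in turn, with results $\hat v_i$. Choose an efficient allocation $(\hat x^i)_{i\in N}$ for these valuations, and put
$$u_i(y)=\max\Big\{\sum_{j\ne i}\hat v_j(x^j):x^j\in X,\ \sum_{j\ne i}x^j=\bar x-y\Big\}.$$
2. Interview the bidders in turn again, with results $\tilde v_i$.
3. For each bidder in turn, run Algorithm 1 with $u_i$ and target $\hat x^i$. Let $y^i$ be the bundle returned.
4. Call bidder $j$ *confirmed* if $\tilde v_j=\hat v_j$ and $y^j=\hat x^j$. If all bidders other than $i$ are confirmed, $i$ receives $y^i$ and pays $u_i(0)-u_i(y^i)$. Otherwise she receives and pays nothing.

Each $u_i$ is $M^\natural$-concave by Theorem A.1, and $\hat x^i$ maximizes $\hat v_i+u_i$.

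**Theorem 3.** *If $k\ge k^*$, Algorithm 2 is efficient and ex post perfect, and sincere play yields Vickrey payments. Hence, when goods may be withheld, the $k$-bundle format admits an efficient, ex post perfect auction if and only if $k\ge k^*$.*

*Proof.* If two or more bidders are served in stage 4, then all bidders are confirmed and the allocation is $(\hat x^i)_{i\in N}$. Otherwise at most one bundle from $X$ is handed out. So the outcome is always feasible. By Lemma 2 and Proposition 2, sincere play stops after every history, and from the start it yields the Vickrey outcome.

Fix a history and a bidder $i$, and let the others be sincere from then on. We need only consider deviations under which the auction stops.

Suppose that stage 1 is not yet complete. The results $\hat v_j$ for $j\ne i$, and hence $u_i$, do not depend on what $i$ does. Moreover, $\tilde v_j=v_j$ for all $j\ne i$. If $\hat v_j\ne v_j$ for some $j\ne i$, then $i$ obtains zero whatever she does. Otherwise $\hat x^j$ maximizes $v_j+u_j$ for each $j\ne i$, whatever $\hat v_i$ turns out to be. By Proposition 2, all these bidders are then confirmed. So $i$ obtains $v_i(y^i)+u_i(y^i)-u_i(0)$, and sincere bidding maximizes this over all of $X$.

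Suppose that stage 1 is complete. All functions $u_j$ and all targets are now fixed, so $i$ has no influence on whether the others are confirmed. If one of them is not, she obtains zero. If all are, her payoff is again $v_i(y^i)+u_i(y^i)-u_i(0)$. Every strategy yields a bundle in her current box, which is $X$ before her turn in stage 3 and $\{y^i\}$ after it. By Proposition 2, sincere bidding yields a best such bundle.

The converse is Theorem 1. □

## 5 Trading Networks

Algorithm 2 leaves goods unsold after deviations. In the economies of Drexl and Kleiner (2015) the market must clear. We show that singleton reports then fail in a very small trading network in the sense of Hatfield et al. (2013).

A buyer and a seller can execute trade 1, trade 2, or neither, and they value executing both at $-\infty$. An auction must stop with an outcome in $O=\{0,1,2\}$ and payments, which need not balance. The agents have arbitrary integer values $v_o$ and $w_o$ for $o\in O$, normalized by $v_0=w_0=0$. These valuations are $M^\natural$-concave. Both agents face the same prices. With $p_0=0$, the buyer demands the maximizers of $v_o-p_o$ and the seller those of $w_o+p_o$.

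Fix an ex post perfect auction with singleton reports. A *profile* consists of two valuations and sincere strategies for them. The *loss* of an outcome is the amount by which its surplus $v_o+w_o$ falls short of the maximum. Call a history *accurate* if there is a number $L$ such that every profile, played from that history, stops with loss at most $L$. No terminal history is accurate.

The next proof borrows the sets $P_{xy}$ from Roberts (1979); see also Lavi, Mu'alem and Nisan (2009).

**Lemma 5.** *Let $h$ be accurate. If the buyer reports $a$ and the seller reports $b\ne a$ at $h$, the next history $h'$ is accurate.*

*Proof.* Let $c$ be the third outcome, $p$ the price at $h$, and $L$ the loss bound at $h$. Choose an integer $B$ that exceeds $L$ and all price differences $|p_x-p_y|$. Call a profile *aligned* if the buyer values $a$, and the seller values $b$, at least $B$ above both other outcomes. An aligned profile reports $(a,b)$ at $h$. From $h'$ it therefore stops with loss less than $B$.

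From now on, all profiles are played from $h'$. If a profile stops and one agent's valuation and strategy are changed, that agent can secure a finite payoff by imitating her former strategy. So the new profile stops as well, and hence all profiles stop. Adding the two incentive constraints gives the following monotonicity property. If the outcome is $x$, and one agent is changed so that her value for $x$ relative to $y$ strictly increases, then the new outcome is not $y$.

Let $P_{xy}$ be the set of integer pairs $(\alpha,\beta)$ such that no profile with $v_x-v_y\ge\alpha$ and $w_x-w_y\ge\beta$ has outcome $y$. These sets are upward closed, and they have two further properties.

(A) *If some profile with $v_x-v_y=\alpha$ and $w_x-w_y=\beta$ has outcome $x$, then $(\alpha+2,\beta+2)\in P_{xy}$.* Otherwise, a second profile with differences at least $(\alpha+2,\beta+2)$ has outcome $y$. Take a third profile with differences $(\alpha+1,\beta+1)$ in which both agents value the remaining outcome far below $x$ and $y$. Changing one agent at a time, monotonicity shows that its outcome is $x$ if we start from the first profile, and $y$ if we start from the second. This is a contradiction.

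(B) *For distinct $x,y,z$, we have $P_{xy}+P_{yz}+(2,2)\subseteq P_{xz}$.* A profile whose differences equal given elements of $P_{xy}$ and $P_{yz}$ has neither outcome $y$ nor outcome $z$. Its outcome is $x$, and (A) applies.

Call the pairs $(a,b)$, $(a,c)$ and $(c,b)$ *forward*. For a forward pair $(x,y)$, an integer $t\ge2B$ and either sign, there is an aligned profile with
$$v_x-v_y=t\pm B,\qquad w_x-w_y=-t,$$
in which the remaining outcome has very low surplus. For $(a,b)$, make $v_c$ and $w_c$ low. For $(a,c)$, make $w_b$ high and then $v_b$ sufficiently low. For $(c,b)$, make $v_a$ high and then $w_a$ sufficiently low.

As the loss is less than $B$, the outcome is $x$ for the plus sign and $y$ for the minus sign. With $B_1=B+2$, property (A) gives
$$(t+B_1,-t+B_1)\in P_{xy}\quad\text{and}\quad(-t+B_1,t+B_1)\in P_{yx}\qquad\text{for all }t\ge2B.$$

Each of the paths $abc$, $cba$, $cab$ and $bac$ consists of one forward pair and one reversed forward pair. Every integer $s$ is a difference of two integers that are at least $2B$. With $B_2=2B_1+2$, property (B) thus shows that $(s+B_2,-s+B_2)$ lies in $P_{ac}$, $P_{ca}$, $P_{cb}$ and $P_{bc}$ for every $s$.

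Now apply (B) to the paths $acb$ and $bca$. With $B_3=2B_2+2$, all six sets contain $(s+B_3,-s+B_3)$ for every $s$. Taking $s=v_x-v_y-B_3$ shows that $y$ is never the outcome if the surplus of $x$ exceeds that of $y$ by $2B_3$ or more. Hence $h'$ is accurate. □

**Theorem 4.** *Consider an ex post perfect auction with singleton reports for this network. If sincere play from the start always stops, then its loss is unbounded over the set of profiles.*

*Proof.* Otherwise the initial history is accurate. Let $v=w=0$. The buyer demands the outcomes with the lowest price, and the seller those with the highest. These sets are disjoint unless $p=0$. At $p=0$, let the buyer report outcome 1 and the seller outcome 0. The two reports then differ in every round. By Lemma 5, all histories of this sincere play are accurate, so none is terminal. This is a contradiction. □

With complete reports, the auction of Drexl and Kleiner (2015) is efficient and ex post perfect in the same network.

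## 6 Discussion

An auctioneer can learn the valuations from singleton reports by asking many questions. Ex post perfection prevents her from relying on the earlier answers when she takes an option away from a bidder. The current report must justify this step, and $k^*$ is the shortest list length that always allows her to proceed.

The lower bounds concern deterministic auctions, and they use sincere bidding after a bidder's own mistakes. If equilibrium is required only from the start, one singleton interview per bidder followed by Vickrey payments suffices. The bounds also assume that the sincere messages are determined by the demand set. They do not cover an auctioneer who names a bundle and asks whether it is demanded. With that question, Algorithm 1 could stop as soon as the bidder confirms $z$ at price $q$, since $z$ then maximizes $v+u$ on $Y$. Where goods may be withheld, a confirmation step can thus replace exponentially long lists.

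Algorithm 2 serves to show that (1) is exact, and we make no claim about its running time. If the whole endowment must be allocated after every history, the least sufficient list length lies between $k^*$ and $(Q+1)^n$. We have not determined it exactly.

## Appendix: Discrete Convex Analysis

Theorems A.1 to A.3 are standard; see Murota (2003, Chapters 4, 6 and 8) and, for Theorem A.2, also Fujishige (2005). A set is *$M^\natural$-convex* if the function that equals $0$ on it and $-\infty$ elsewhere is $M^\natural$-concave. A function is *laminar concave* if it is a sum of concave functions of $x(S)$, over sets $S\subseteq G$ that are pairwise nested or disjoint.

**Theorem A.1.**

*(i) Laminar concave functions are $M^\natural$-concave.*

*(ii) $M^\natural$-concavity is preserved by adding a separable concave function, by the substitution $x\mapsto\bar x-x$, and by restriction to a box that meets the domain.*

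*(iii) The convolution $\max_y\{f_1(y)+f_2(x-y)\}$ of two $M^\natural$-concave functions, one of which has a finite domain, is $M^\natural$-concave.*

*(iv) Demand sets, their faces, and products of $M^\natural$-convex sets are $M^\natural$-convex. So is $\{y\in\mathbb Z^J_+:y(T)\le f(T)\text{ for all }T\subseteq J\}$ if $f$ is integer-valued, nondecreasing and submodular with $f(\emptyset)=0$.*

**Theorem A.2.** *Let $D$ be a finite, nonempty $M^\natural$-convex set.*

*(i) A vector $x\in\mathbb Z^G$ lies in $D$ if and only if $x(T)\ge\min_{y\in D}y(T)$ for all $T\subseteq E$. Equivalently, $\min_{y\in D}y(S)\le x(S)\le\max_{y\in D}y(S)$ for all $S\subseteq G$.*

*(ii) If $T\subseteq T'\subseteq E$, some element of $D$ minimizes both $x(T)$ and $x(T')$.*

*(iii) If integers $(l_e)_{e\in E}$ satisfy $\sum_{e\in T}l_e\le\max_{y\in D}y(T)$ for all $T\subseteq E$, then some $x\in D$ has $x_e\ge l_e$ for all $e\in E$.*

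**Theorem A.3** (Intersection)**.** *Let $f_1$ and $f_2$ be $M^\natural$-concave, and let $z\in\operatorname{dom}f_1\cap\operatorname{dom}f_2$ maximize $f_1+f_2$. Then there is $q\in\mathbb R^G$ such that $z$ maximizes both $f_1-\langle q,\cdot\rangle$ and $f_2+\langle q,\cdot\rangle$. If both functions are integer-valued, $q$ can be chosen in $\mathbb Z^G$.*

**Theorem A.4** (Drexl and Kleiner 2015, Lemma 4 and proof of Theorem 3)**.** *For $v\in\mathcal V$, $p\in\mathbb Z^G$, $g\in G$ and every $x\in D_v(p+\frac12\mathbf 1_g)$, we have $U_v(p+\mathbf 1_g)-U_v(p)=-x_g$.*

Finally, we prove the counting inequality used in Lemma 4.

**Lemma A.1.** *Let $\xi_1,\xi_2,\dots$ be independent and uniform on $\{0,\dots,Q\}$. Then $\pi_s=\Pr(\xi_1+\dots+\xi_s>s)$ is nondecreasing in $s\ge0$. In particular, for $s\le n-2$, at most $k^*-1$ vectors in $\{0,\dots,Q\}^{n-2}$ satisfy $\xi_1+\dots+\xi_s>s$.*

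*Proof.* We have $\pi_0=0$, and all $\pi_s$ vanish if $Q=1$. Let $Q\ge2$ and $s\ge1$, and let $\nu_j$ be the number of vectors in $\{0,\dots,Q\}^s$ with sum $j$. In passing from $s$ to $s+1$, the event is lost only if the first $s$ terms sum to $s+1$ and $\xi_{s+1}=0$. It is gained whenever they sum to $s$ and $\xi_{s+1}\ge2$. So it suffices to show that $\nu_{s+1}\le(Q-1)\nu_s$.

For $Q=2$, this holds because the coefficients of $(1+t+t^2)^s$ are symmetric about $s$ and unimodal. For $Q\ge3$, count the vectors with sum $s+1$ together with a choice of one of their $s+1$ units. Removing that unit gives
$$(s+1)\nu_{s+1}=\sum_{\xi:\ \xi_1+\dots+\xi_s=s}\ \ \sum_{g:\ \xi_g<Q}(\xi_g+1)\le2s\,\nu_s.$$
Hence $\nu_{s+1}\le2\nu_s\le(Q-1)\nu_s$. The last claim follows from $k^*-1=\pi_{n-2}(Q+1)^{n-2}$. □

For $n\ge3$ and $Q\ge2$, the lemma gives $\pi_{n-2}\ge\pi_1=(Q-1)/(Q+1)\ge1/3$. This is the estimate for $k^*$ quoted in the introduction.
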